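\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\begin{document}

\title{Asymptotically Optimal Clustering under Group Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leading constant in the number of queries needed to cluster $n$ items into $k$ classes is determined for an oracle that sorts $s$ items at a time. For all $k$ and $s$, as $n$ grows, the optimal expected number of queries per item lies between $(k+s-1)/(s(s-1))$ and this value plus $1/(3s)$. This holds both in the worst case and for equally likely classes. For $s\geq3$, only the order of magnitude was known. For triplets the optimum is $k/6+O(1)$, against about $k/5$ for the best earlier scheme. With equally likely classes, a second algorithm attains $(1+o(1))k/6$ as soon as $n$ is large compared with $k\log k$. When $k/s$ is large, deterministic algorithms need asymptotically twice as many queries as randomized ones.

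\textbf{Key words}: Active clustering; Learning partitions; Subset queries; Query complexity
\end{abstract}

\section{Background}

An annotator who cannot name the classes in a data set can often still sort a handful of items into piles of the same class. Such group queries are a standard way of collecting labels \cite{gomes11,vinayak16}, and the basic question is how many queries of size $s$ it takes to cluster $n$ items that belong to $k$ classes. For pairs, the deterministic answer with $k$ known is $(k-1)n-\binom k2$ \cite{reyzin07,liu22}. Randomized and average-case versions are studied in \cite{dvorak07,lutz21}. For larger groups and equally likely classes, Lahouti, Kostina and Hassibi \cite{lahouti22} gave a batch algorithm with $O(k/s^2)$ queries per item, and a greedy scheme for triplets with about $0.2k$ queries per item. Black, Mazumdar and Saha \cite{black25}, who call these strong subset queries, showed that the order of the complexity is $\max\{nk/s^2,n/s\}$. The number of adaptive rounds needed to learn a partition is studied there and in \cite{chakrabarty26}. These results leave the leading constant undetermined for every $s\geq3$.

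The difficulty is in making use of all $\binom s2$ comparisons that a query contains. Showing one unlabelled item with $s-1$ class representatives uses only $s-1$ of them, and costs about $k/(2(s-1))$ queries per item. If several unlabelled items are shown together, the usual answer is that they all differ, and this rules out no class for any of them. We show that such answers can be stored and used later at essentially their full value. The resulting rate is about $k/(s(s-1))$, and no algorithm has a smaller leading term, even if it knows $k$ and is allowed to fail with constant probability. Section~2 defines the model and two algorithms. Section~3 proves the lower bounds, the matching upper bounds, and the sharper result for triplets.

\section{Clustering algorithms}

Consider $n$ items with an unknown partition into classes, and an integer $s\geq2$. A \textit{query} is a nonempty set of at most $s$ items, and its answer is the restriction of the partition to that set. No class names are returned. An algorithm chooses its queries adaptively, possibly at random, and halts with a partition as its output. The number of its queries is denoted by $Q$. A query of two items is \textit{positive} if they are in the same class and \textit{negative} otherwise.

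\subsection{Query complexities}

An algorithm is \textit{exact} if its output is correct with probability one on every partition, whatever the number of classes. In the model $\mathcal U_k$, the items choose their classes independently and uniformly from $\{1,\ldots,k\}$. We consider three infima over exact algorithms, which may be tuned to $n$, $k$ and $s$:
\[
\mathcal A_n(k,s)=\inf\,\E_{\,\mathcal U_k}Q,\qquad
\mathcal W_n(k,s)=\inf\,\max\,\E Q,\qquad
\mathcal D_n(k,s)=\inf_{\text{deterministic}}\max\,Q .
\]
The maxima are over partitions with at most $k$ classes. Clearly $\mathcal A_n\leq\mathcal W_n\leq\mathcal D_n$.

Both algorithms below keep one representative of each class found so far. An item is \textit{labelled} once its representative is known. To label an item \textit{directly} is to compare it with the representatives one at a time, making it a new representative if none matches. This takes at most $k$ queries.

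\subsection{Clustering under queries of any size}

\begin{definition}[Splitting algorithm]\label{def:split}
The procedure $\textsc{Split}(X)$ labels a nonempty set $X$ of items as follows.
\begin{enumerate}
\item Put $X$ in uniformly random order and cut it into $\lfloor |X|/s\rfloor$ groups of size $s$. Label the fewer than $s$ remaining items directly.
\item Query every group. If group $g$ meets $d_g$ classes, select one item from each of them, and call these $y_{g,0},\ldots,y_{g,d_g-1}$.
\item Do the following for $t=0,1,\ldots,s-1$ in turn. The items $y_{g,u}$ with $u<t$ are already labelled. For each set $T$ of $t$ classes, put
\[
X_T=\{y_{g,t}:\ d_g>t\text{ and the classes of }y_{g,0},\ldots,y_{g,t-1}\text{ form the set }T\},
\]
and call $\textsc{Split}(X_T)$ if $X_T$ is nonempty.
\item Give each unselected item of a group the label of the selected item in its class.
\end{enumerate}
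The algorithm calls $\textsc{Split}$ on the set of all items. Its deterministic version uses any fixed order in step 1.
\end{definition}

Since $|X_T|\leq|X|/s$, the recursion ends. Both versions are exact, and neither uses $k$. Querying batches and keeping one item from each class is also the basis of the batch algorithm in \cite{lahouti22}. The new part is step 3. The item $y_{g,t}$ waits until its $t$ negative answers have become $t$ excluded classes, and from then on it is grouped only with items that have the same exclusions. This is in the spirit of the chordal algorithms for pair queries in \cite{lutz21}.

\subsection{Clustering under triplet queries}\label{sec:sweep}

The splitting algorithm needs many items, because there are many sets $T$. For $s=3$ and the model $\mathcal U_k$, this can be avoided by keeping every set of exclusions a prefix of one list. The list is updated by the move-to-front rule \cite{mccabe65}.

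Suppose that all $k$ classes have been found and are listed as $c_1,\ldots,c_k$. We identify each class with its representative. An unlabelled item has \textit{depth} $r$ if the classes excluded for it are exactly $c_1,\ldots,c_r$. An item is \textit{new} if the algorithm has not yet used it. There are \textit{slots} $0,\ldots,k-1$, and slot $r$ is either empty or holds one item $v_r$ of depth $r$. Other waiting items are held in a \textit{reserve}. An item leaves its slot, or the reserve, when it is labelled.

A \textit{sweep} uses three new items and has the following steps.
\begin{enumerate}
\item Take a new item $u$. For $r=0,1,\ldots$, query $\{u,c_{r+1},v_r\}$, omitting $v_r$ if slot $r$ is empty. Stop when the class $c_J$ of $u$ is found. Each $v_r$ with $r<J$ that matched $c_{r+1}$ or $u$ is now labelled.
\item Move $c_J$ to the front of the list. A surviving $v_r$ now has depth $r+2$ if $r\leq J-2$, depth $J$ if $r=J-1$, and depth $r$ if $r\geq J$. \textit{Eject} the contents of slots $J-2$ and $J-1$ to the reserve (only slot $0$ if $J=1$). Move the contents of each slot $r\leq J-3$ to slot $r+2$.
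\item Compare each older reserve item whose depth was less than $J$ with the new front class. It is either labelled or its depth increases by one.
\item Put a second new item in slot $0$. If $J\geq2$, compare a third new item with the front class, and put it in slot $1$ if it does not match. If $J=1$, label the third item directly.
\end{enumerate}
A \textit{repair} empties the reserve one item at a time. If the item has depth $r$ and slot $r$ is empty, it is put there. Otherwise it is compared with $c_{r+1}$, and it is either labelled or continues with depth $r+1$.

\begin{definition}[Sweeping algorithm]\label{def:sweep}
Label items directly until $k$ classes have been found or no items remain. Start with empty slots and an empty reserve, and put $R=\lceil k^{3/4}\rceil$. While at least $3R$ new items remain, run an epoch, which consists of $R$ sweeps followed by a repair. Finally, label all remaining items directly.
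\end{definition}

If an item ever differs from all $k$ representatives, the algorithm switches to direct labelling. This makes it exact, and it never happens under $\mathcal U_k$.

\section{Asymptotic optimality}

\subsection{Negative answers and occupancy counts}

The lower bounds come from looking at two classes at a time. In a uniquely colourable graph any two colour classes induce a connected subgraph \cite{cartwright68}, a fact that underlies the deterministic bound for pairs. The first lemma is a probabilistic form of this argument.

\begin{lemma}[Number of negative answers]\label{lem:neg}
Consider any algorithm with pair queries under $\mathcal U_k$. Let $N^-$ be the number of negative answers and $S$ the event that the output is correct. Then
\[
2\,\E[N^-\mathbf 1_S]\geq(k-1)n\,\Prob(S)-\binom k2\Big(1+\sqrt{2n/k}\Big).
\]
If $\Prob(S)=1$, then $2\,\E N^-\geq(k-1)n-\binom k2$.
\end{lemma}

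\begin{proof}
Fix two classes $i<j$, and let $V_{ij}$ be the set of items in either of them. Condition on $V_{ij}$, on the classes of all other items, and on the coins of the algorithm. The algorithm is then deterministic, the assignment of $i$ and $j$ to $V_{ij}$ is uniform, and every query that is not contained in $V_{ij}$ has a fixed answer.

At any time, form the graph on $V_{ij}$ whose edges are the pairs queried so far, and let $C$ be its number of components. Exactly $2^C$ assignments agree with the answers. They are obtained from each other by exchanging $i$ and $j$ on some of the components, and they are equally likely given the answers.

Call a query a \textit{link} if it joins two components. By the above, a link is negative with conditional probability $1/2$. Let $L$ be the total number of links and $N_{ij}$ the number of negative links. Then $M=2N_{ij}-L$ is the final value of a bounded martingale that moves by $\pm1$ at each link. Hence
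\[
\E M=0,\qquad \E M^2=\E L\leq\E|V_{ij}|=2n/k .
\]

Now take $C$ at the end of the run, so that $L=|V_{ij}|-C$. If $C\geq1$, the $2^C$ assignments give $2^{C-1}$ distinct and equally likely partitions. The conditional probability of $S$ is then at most $2^{1-C}$, and so $\E[C\mathbf 1_S]\leq\E[C2^{1-C}]\leq1$. It follows that
\[
2\,\E[N_{ij}\mathbf 1_S]=\E[(|V_{ij}|-C+M)\mathbf 1_S]\geq\E[|V_{ij}|\mathbf 1_S]-1+\E[M\mathbf 1_S].
\]
The last term is at least $-\sqrt{2n/k}$, and it is zero when $\Prob(S)=1$. Sum over $i<j$. Each negative answer is counted in at most one $N_{ij}$, and $\sum_{i<j}|V_{ij}|=(k-1)n$, which proves both claims.
\end{proof}

For the upper bound, an item that has $\ell$ possible classes left is given a credit of $\psi(\ell)$ queries, where
\begin{equation}\label{eq:psi}
\psi(\ell)=\frac{\ell+\alpha}{s(s-1)},\qquad \alpha=s-1+\frac{s-2}{3}.
\end{equation}
If a group of such items meets $d$ classes, its selected items need the credit
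\[
F_\ell(d)=\sum_{t=0}^{d-1}\psi(\ell-t).
\]
The second lemma says that on average the credit of the group pays for this and for the query.

\begin{lemma}[Occupancy inequality]\label{lem:occ}
Let $d$ be the number of distinct values among $s$ independent draws from any distribution on $\ell\geq1$ classes. Then
\[
1+\E F_\ell(d)\leq s\,\psi(\ell).
\]
\end{lemma}

\begin{proof}
We first reduce to the uniform distribution by the usual averaging argument. Fix two classes, and condition on which draws fall in them and on the values of the other draws. Suppose that $j\geq1$ draws fall in them and that their relative probabilities are $\theta$ and $1-\theta$. Both classes then appear with probability $1-\theta^j-(1-\theta)^j$, which is largest at $\theta=1/2$. Since $F_\ell$ is increasing on $\{1,\ldots,\ell\}$, averaging two class probabilities cannot decrease $\E F_\ell(d)$. Among the distributions that maximize $\E F_\ell(d)$, one of smallest Euclidean norm is therefore uniform.

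For uniform draws, let $d_t$ be the number of distinct values among the first $t$. Draw $t+1$ is a new value with conditional probability $1-d_t/\ell$. Thus
\[
\E F_\ell(d)=\sum_{t=0}^{s-1}\E\Big[\Big(1-\frac{d_t}{\ell}\Big)\psi(\ell-d_t)\Big],
\qquad
\E d_t=t-\frac1\ell\sum_{u<t}\E d_u .
\]
Put $\gamma=2(s-1)-\alpha=(2s-1)/3$ and $f(x)=x(x-\gamma)$. Using the two identities in turn,
\begin{align*}
s(s-1)\big(s\psi(\ell)-\E F_\ell(d)\big)
&=\sum_{t=1}^{s-1}\E\Big[2d_t+\frac{d_t(\alpha-d_t)}{\ell}\Big]\\
&=s(s-1)+\frac1\ell\,\E\sum_{t=1}^{s-1}d_t\big(\alpha-d_t-2(s-1-t)\big)\\
&=s(s-1)+\frac1\ell\,\E\sum_{t=1}^{s-1}\big(f(t)-f(t-d_t)\big).
\end{align*}
The value of $\gamma$ gives $\sum_{t=1}^{s-1}f(t)=0$. It therefore suffices to show that $\sum_{t=1}^{s-1}f(t-d_t)\leq0$ for every outcome.

The sequence $t-d_t$ starts at $0$ and has increments $0$ or $1$. Let $z$ be its value at $t=s-1$. If $z\leq\gamma$, every term $f(t-d_t)$ is nonpositive. If $z>\gamma$, then $f\leq f(z)$ on $[0,z]$, and $f$ is increasing beyond $z$. The sequence takes each of the values $1,\ldots,z$, so
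\[
\sum_{t=1}^{s-1}f(t-d_t)\leq\sum_{j=1}^{z}f(j)+(s-1-z)f(z)\leq\sum_{j=1}^{s-1}f(j)=0 ,
\]
as required.
\end{proof}

\subsection{Optimal query rates}

\begin{theorem}[Query rates for groups of any size]\label{thm:main}
Let $s\geq2$ and $n\geq k\geq2$, and put $\eta=2sk(1+\log_s n)^{k+1}$. Then
\begin{equation}\label{eq:rand}
\frac{(k+s-1)n-\binom k2-sk}{s(s-1)}
\leq\mathcal A_n(k,s)\leq\mathcal W_n(k,s)\leq
\frac{k+s-1+(s-2)/3}{s(s-1)}\,n+\eta
\end{equation}
and
\begin{equation}\label{eq:det}
\frac{(2k-2)n-k(k-1)}{s(s-1)}\leq\mathcal D_n(k,s)\leq\frac{2k+s-2}{s(s-1)}\,n+\eta .
\end{equation}
The upper bounds are attained by the two versions of the splitting algorithm. Moreover, let $S$ be the event that an algorithm, not necessarily exact, is correct under $\mathcal U_k$. If $\Prob(S)=\beta>0$, then
\begin{equation}\label{eq:err}
\E[Q\mid S]\geq\frac{(k-1)n}{s(s-1)}\Big(1-\frac2\beta\sqrt{\frac kn}\Big).
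\end{equation}
\end{theorem}

\begin{proof}
\textit{Lower bounds.} Any query can be replaced by its at most $\binom s2$ pairs. After this replacement $2N^-\leq s(s-1)Q$. Since
\[
\binom k2\big(1+\sqrt{2n/k}\big)\leq2(k-1)n\sqrt{k/n}
\]
for $n\geq k$, Lemma~\ref{lem:neg} gives (\ref{eq:err}). The same replacement gives the left side of (\ref{eq:det}). Here we use the theorem of Liu and Mukherjee \cite{liu22} that, for $n\geq k\geq2$, a deterministic algorithm needs at least $(k-1)n-\binom k2$ pair queries in the worst case to learn a partition with $k$ classes.

For the left side of (\ref{eq:rand}), take an exact algorithm and simulate each of its queries more economically. Go through the items of the query in order. Compare each item with one member of each class already seen in this query, in an independent uniformly random order, and stop at a match.

Suppose that the query meets $d$ classes. The $d$ items that open a class receive $\binom d2$ negative answers in total. Each of the at most $s-d$ other items receives one positive answer and, on average over the random order, at most $(d-1)/2$ negative ones. The query thus produces at most $s-d$ positive answers and on average at most $s(d-1)/2$ negative answers. The random orders do not affect the queries of the original algorithm, and $s(d-1)+s(s-d)=s(s-1)$. Writing $N^+$ for the total number of positive answers, we obtain
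\[
s(s-1)\,\E Q\geq2\,\E N^-+s\,\E N^+ .
\]
The positive pairs must connect every class. Otherwise a class could be split in two without changing any answer, which contradicts exactness. Hence $N^+\geq n-k$ almost surely, and the second claim of Lemma~\ref{lem:neg} gives the left side of (\ref{eq:rand}).

\textit{Upper bounds.} Fix a partition with at most $k$ classes and run the splitting algorithm. A call at recursion depth $h$ is identified by the sequence $(T_1,\ldots,T_h)$ of sets that led to it. No item of this call belongs to a class in $T_1\cup\cdots\cup T_h$. In particular these sets are pairwise disjoint, so there are at most $(h+1)^k$ calls at depth $h$. Since $h\leq\log_s n$, there are at most $(1+\log_s n)^{k+1}$ calls in all.

Consider a call with input $X$, and put $\ell=k-\sum_i|T_i|$. The set $X$ meets at most $\ell$ classes. Give the call the credit $|X|\psi(\ell)$. The item $y_{g,t}$ is passed to a call with parameter $\ell-t$. The immediate subcalls therefore have total credit $\sum_gF_\ell(d_g)$.

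Condition on everything before the call, and suppose that $m=|X|\geq s$. Each group is a uniform $s$-subset of $X$. It can be coupled with $s$ independent uniform draws from $X$ so that the two differ with probability at most $\binom s2/m$. We have $0\leq F_\ell(d)\leq s\psi(k)$, and there are at most $m/s$ groups. Lemma~\ref{lem:occ} gives
\[
\E\sum_g\big(1+F_\ell(d_g)\big)\leq m\psi(\ell)+\binom s2\psi(k)=m\psi(\ell)+\frac{k+\alpha}{2}.
\]
This also holds if $m<s$, when there are no groups. The direct labelling in step 1 costs at most $(s-1)k$ queries. So, in conditional expectation, the queries made by the call itself and the credits of its immediate subcalls together exceed its own credit by at most
\[
(s-1)k+\frac{k+\alpha}{2}\leq2sk .
\]
Sum this over the calls in the order in which they start. All credits cancel except that of the first call, and we obtain $\E Q\leq n\psi(k)+\eta$. This is the right side of (\ref{eq:rand}).

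For the deterministic version, replace (\ref{eq:psi}) by $\psi(\ell)=(2\ell+s-2)/(s(s-1))$. For $1\leq d\leq\min\{s,\ell\}$ we then have
\[
s(s-1)\big(s\psi(\ell)-F_\ell(d)-1\big)=(s-d)(2\ell-d-1)\geq0 .
\]
Every group now pays for itself whatever the answer, and the same summation gives the right side of (\ref{eq:det}).
\end{proof}

Note that for fixed $k$ and $s$ the term $\eta$ is polylogarithmic in $n$, and that the two rates in (\ref{eq:rand}) differ by less than $1/(3s)$. When $k/s\to\infty$, the optimal rate is thus $(1+o(1))k/(s(s-1))$ with randomization and twice that without. For triplets the randomized rate lies between $(k+2)/6$ and $(k+7/3)/6$. When $k$ grows and $s\leq k$, the term $\eta$ is negligible for $n\geq k^{2k}$, but not for $n$ polynomial in $k$. The last theorem removes this restriction for triplets and equally likely classes, which is the setting of the greedy scheme in \cite{lahouti22}.

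\begin{theorem}[Triplet queries with few items per class]\label{thm:sweep}
Under $\mathcal U_k$ with $k\geq2$, the sweeping algorithm satisfies
\[
\E Q\leq\frac{nk}{6}+O\big(nk^{3/4}+k^2\log k\big),
\]
where the implied constant is absolute. Consequently $\mathcal A_n(k,3)=(1+o(1))\,nk/6$ whenever $k\to\infty$ and $n/(k\log k)\to\infty$.
\end{theorem}

\begin{proof}
Each sweep takes in three items, and its first step costs about $k/2$ queries. The main task is to show that the repairs are cheap. Write $H_k=\sum_{j\leq k}1/j$.

\textit{One sweep.} We claim that at the start of each sweep, given all earlier answers, the classes of the unlabelled items are independent, with a new item uniform on all classes and an item of depth $r$ uniform on $c_{r+1},\ldots,c_k$. This holds when the $k$th class is first found. The answers in step 1 specify exactly the class $c_J$ of $u$ and, for each $v_r$ with $r<J$, whether it lies in $c_{r+1}$, in $c_J$, or in neither. This is a product of conditions on single items. Every other query compares one item with a representative. The claim follows by induction.

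In particular, $J$ is uniform on $\{1,\ldots,k\}$ given the past. Slot $r$ is ejected when $J\in\{r+1,r+2\}$. This has probability $2/k$, except that it has probability $1/k$ for $r=k-1$. An occupant of slot $r$ is labelled in step 1 with probability
\begin{equation}\label{eq:hit}
\frac{k-r-1}{k}\cdot\frac{2}{k-r}+\frac1k\cdot\frac1{k-r}=\frac2k-\frac1{k(k-r)} .
\end{equation}
So ejections and vacancies arise at almost the same rate at every occupied slot.

Let $B$ be the number of slot items labelled in step 1. Given $J$ and the past, $B$ is a sum of independent indicators with mean at most $\mu=\sum_{r<J}2/(k-r)$. From $\Prob(J>r)=(k-r)/k$ we get $\E\mu=2$ and
\[
\E\mu^2\leq8\sum_{0\leq r\leq r'<k}\frac{\Prob(J>r')}{(k-r)(k-r')}=8 .
\]
Hence, given the past,
\begin{equation}\label{eq:mom}
\E B\leq2,\qquad \E B^2\leq10 .
\end{equation}

\textit{One repair.} Condition on the history up to the start of an epoch, when the reserve is empty. Just before the repair, let $\rho_r$ be the number of reserve items of depth $r$, and let $e_r$ be $1$ if slot $r$ is empty and $0$ otherwise. Put
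\[
\Delta=\max_{0\leq y\leq x\leq k}\ \sum_{y\leq r<x}(\rho_r-e_r)\geq0 .
\]
Let $q_r$ be the number of queries that the repair makes on items of depth $r$, with $q_{-1}=0$. At most $q_{r-1}+\rho_r$ items reach depth $r$, and the first of them stops there if $e_r=1$. Thus $q_r\leq\max\{0,\,q_{r-1}+\rho_r-e_r\}$. Iterating gives $q_r\leq\Delta$, so the repair costs at most $k\Delta$ queries.

\textit{The size of $\Delta$.} We show that $\E\Delta=O(\sqrt k)$. For an integer $x$, define three sums over the $R$ sweeps of the epoch. In each of them, slot numbers and occupancy refer to the start of the sweep.
\begin{itemize}
\item $a(x)$ counts the occupied slots $r<x$ that are ejected in the sweep.
\item $b(x)$ counts the occupied slots $r<x$ whose occupant is labelled in step 1.
\item $\lambda(x)$ is $2/k$ times the count of occupied slots $r<x$.
\end{itemize}
All three are nondecreasing in $x$, vanish for $x\leq0$, and are constant for $x\geq k$. With $w=2R$ we have
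\begin{equation}\label{eq:lip}
\lambda(x)-\lambda(x-w)\leq2Rw/k=O(\sqrt k).
\end{equation}

Fix $x$. By the ejection probabilities and (\ref{eq:hit}), the conditional means of the $R$ terms of $a(x)$ add up to within $RH_k/k\leq H_k$ of $\lambda(x)$, and so do those of $b(x)$. The centred terms are martingale differences. Their variances are at most $4$ for $a(x)$ and, by (\ref{eq:mom}), at most $10$ for $b(x)$. There are at most $k/w+1$ multiples of $w$ in $(0,k+w)$. Bounding a maximum by the square root of the sum of squares gives
\[
\E\max_{x\in w\mathbb Z}\big(|a(x)-\lambda(x)|+|b(x)-\lambda(x)|\big)
=O\Big(\sqrt{R(k/w+1)}+H_k\Big)=O(\sqrt k).
\]
By monotonicity and (\ref{eq:lip}), the maximum $\delta$ of the same quantity over all integers $x$ also satisfies $\E\delta=O(\sqrt k)$.

Each event counted by $b$ leaves a vacancy, which moves with the contents of the slots in step 2. Call the vacancy \textit{lost} if its slot is ejected during the epoch, and let $Z$ be the number of lost vacancies. In one sweep, the expected number of vacancies that are both created and lost is at most
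\[
\sum_{r=0}^{k-1}\frac2k\cdot\frac2{k-r}=\frac{4H_k}{k}.
\]
By (\ref{eq:mom}), at most $2R$ vacancies are created on average in the epoch. Each is lost in any given later sweep with conditional probability at most $2/k$. Therefore
\[
\E Z\leq4RH_k/k+4R^2/k=O(\sqrt k).
\]

A reserve item that was ejected from slot $r$ has depth in $[r,r+w]$ when the repair starts. A vacancy that was created in slot $r$ and is not lost is then an empty slot in $[r,r+w]$, and distinct vacancies give distinct slots. So, for $0\leq y\leq x\leq k$,
\[
\sum_{y\leq r<x}\rho_r\leq a(x)-a(y-w),\qquad
\sum_{y\leq r<x}e_r\geq b(x-w)-b(y)-Z .
\]
The second inequality is trivial if $x-w<y$. Subtract, replace $a$ and $b$ by $\lambda$, and apply (\ref{eq:lip}) at $x$ and at $y$. This gives $\Delta\leq4\delta+4Rw/k+Z$, and hence $\E\Delta=O(\sqrt k)$.

\textit{Total cost.} In a sweep, step 1 costs $(k+1)/2$ queries on average, step 3 costs at most $2R$, and step 4 costs at most $2$ on average. The expected cost of an epoch, given its past, is therefore at most
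\[
R\Big(\frac{k+1}{2}+2R+2\Big)+k\,\E\Delta=R\Big(\frac k2+O(k^{3/4})\Big).
\]
There are at most $n/(3R)$ epochs. Finding all classes at the start takes at most $kH_k$ items on average, and fewer than $3R+k$ items are labelled directly at the end. These two stages cost $O(k^2\log k)$ queries on average. This proves the upper bound, and the matching lower bound is (\ref{eq:rand}) with $s=3$.
\end{proof}

Note that two finer questions remain open. For $s\geq3$ the exact rate within the interval in (\ref{eq:rand}) is not determined here. For $s\geq4$ we do not know whether the optimal leading constant can be attained with a number of items polynomial in $k$.

\end{document}
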